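\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}_{\infty,1}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\rgt}{\mathit{rgt}}
\newcommand{\eps}{\epsilon}

\title{The Optimal Sample Complexity of\\ Low-Regret Contextual Auction Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

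\begin{document}
\maketitle

\begin{abstract}
A common way to design an auction from data is to maximize revenue over a class of mechanisms under a constraint on expected ex-post regret. For $n$ bidders, $m$ items and accuracy $\eps$, the generalization bound of Duan et al.\ (2022) needs order $n^2/\eps^2$ samples per unit of log-covering number, with covers of radius $\eps/(6n)$. We show that the optimal factor for two or more items and regret budget $\rho$ is $\Theta\big((\min\{n,m\}^2+n(\rho+\eps))/\eps^2\big)$, for small $\rho$ and $\eps$. The lower bound holds for every learner, including those that output mechanisms outside the class. We also give a transformation of auctions that removes $n$ from the covering radius: radius $e^{-O(m/\eps)}$ suffices for any number of bidders, and the order of this exponent is optimal. For one item and $\rho=0$ the factor also stops growing with $n$, and its optimal order is $1/\eps^2+\min\{n,e^{\Theta(1/\eps)}\}/\eps$.
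\end{abstract}

\section{Introduction}
Revenue-optimal auctions are well understood for one item and independent bidders \citep{myerson}, but few optimal designs are known for several items. This has led to methods that learn an auction from samples. \citet{dutting} train a neural network to maximize revenue while driving to zero its \emph{ex-post regret}, the utility that bidders could gain by misreporting. \citet{duan} extend the approach to bidders and items with public contexts.

The statistical basis of these methods is a covering bound. The main theorem of \citet[Theorem 2.6]{duan} says that
\begin{equation}\label{eq:old}
L\ \ge\ \frac{9n^2}{2\eps^2}\Big(\ln\frac4\delta+\ln\Nn\big(\Mm,\tfrac{\eps}{6n}\big)\Big)
\end{equation}
samples estimate the revenue and total regret of all mechanisms in a class $\Mm$ within $\eps$, with probability $1-\delta$. The number $n$ of bidders enters twice, in the leading factor and in the covering radius. In advertising, where many bidders compete for a few slots, one would like to know how much of this dependence is necessary.

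\paragraph{Main Contributions}
Let $m$ be the number of items and $k=\min\{n,m\}$. We ask a learner to compete, up to $\eps$ in both revenue and regret, with the best member of $\Mm$ whose expected regret is at most $\rho$. The optimization problem of \citet{duan} has $\rho=0$.

First, we determine the optimal leading factor for $m\ge2$. For small $\rho$ and $\eps$ it is
\[
\Theta\Big(\frac{k^2+n(\rho+\eps)}{\eps^2}\Big),\qquad\text{which equals}\quad \Theta\Big(\frac{k^2}{\eps^2}+\frac n\eps\Big)\quad\text{at }\rho=0 .
\]
The upper bound is a short refinement of \eqref{eq:old}, and it contains \eqref{eq:old} as a special case. The work is in the lower bound, since the learner may output any auction at all and may trade regret for revenue.

Second, we remove $n$ from the radius. We transform an arbitrary auction by charging entry fees and reselling the shares of bidders who cannot pay them. After this transformation, a cover of radius $e^{-24m/\eps}$ suffices for every $n$. When $n$ is large, a cover of radius $e^{-cm/\eps}$ with a small constant $c$ is insufficient for every learner.

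Third, we show that one item behaves differently from two. For $m=1$ and $\rho=0$, the transformation gives a bound in which neither the factor nor the radius depends on $n$. The optimal factor has order $1/\eps^2+\min\{n,e^{\Theta(1/\eps)}\}/\eps$, whereas with two items it grows linearly in $n$ without limit.

\paragraph{Further Related Work}
The covering analysis of regret is due to \citet[Theorem 1]{dutting}, whose bound also has a factor $n^2/\eps^2$ when written for total regret. \citet[Theorem 3.6]{qin} show that permutation-equivariance reduces covering numbers. Their bound retains the factor $9n^2/(2\eps^2)$ and uses covers of the payment and utility classes; in the proof of \eqref{eq:old}, passing from utilities to mechanisms is what puts $n$ in the radius. The analysis has been carried over to data markets \citep{ravindranath} and allocation without money \citep{zeng}. Recent bounds such as those of \citet{sun} and \citet{elahi} concern architectures that are truthful by construction. \citet{balcan} study how to estimate interim violations of incentive compatibility. We know of no earlier matching lower bound for the regret-constrained problem.

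Another line of work learns nearly optimal auctions for independent values \citep{cole,guo,gonczarowski}. The benchmark class there becomes richer as $n$ grows. Our lower bounds keep the size of the class fixed, and so isolate the cost of the regret constraint.

Our transformation uses familiar ingredients. Entry fees that depend on the other bids appear in \citet{yao}, and separate treatment of the highest bidders in \citet{ronen}. \citet{hartline} use a lottery among a random number of top bidders to leave the bidders a large surplus. We use a similar lottery because it also keeps their surplus small. The statistical tools are the inequalities of \citet{hoeffding} and the methods of Assouad and Le Cam \citep[Chapter 2]{tsybakov}.

\paragraph{Organization}
Section~\ref{sec:setting} gives the model and the theorems. Section~\ref{sec:arch} describes the transformation and the learner, and Section~\ref{sec:hard} describes the hard instances. Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

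\section{Contextual Auction Design}\label{sec:setting}
This section recalls the model of \citet{duan}, defines the learning task and states our results.

\subsection{Contextual Auction}
Bidder $i\in[n]$ has a public context $x_i\in\mathcal X$, and item $j\in[m]$ has a public context $y_j\in\mathcal Y$. Valuations are additive and no bundle is worth more than $1$. Thus each value vector $v_i$ and each bid $b_i$ lies in $\Vv=\{a\in\RR^m_{\ge0}:\sum_ja_j\le1\}$. An instance $z=(v,x,y)$ is drawn from an unknown law $\Dd$.

We call $\Dd$ \emph{contextual} if, given $(x,y)$, the values $v_{ij}$ are independent and the law of $v_{ij}$ depends only on $(x_i,y_j)$. Our upper bounds hold for every joint law. Our lower bounds use only contextual laws, with $\mathcal X=\mathcal Y=\NN$.

\begin{definition}[Mechanism]
A mechanism $M=(g,p)$ maps $(b,x,y)$ to allocations $g_i\in[0,1]^m$ and payments $p_i$ such that $\sum_ig_{ij}\le1$ for every $j$, and $0\le p_i\le g_i\cdot b_i$ for every $i$. The last inequality is individual rationality (IR).
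\end{definition}

\begin{definition}[Revenue and regret]
With contexts suppressed, the truthful and best-response utilities of bidder $i$ are
\[
u_i(z)=g_i(v)\cdot v_i-p_i(v),\qquad U_i(z)=\sup_{b_i\in\Vv}\big\{g_i(b_i,v_{-i})\cdot v_i-p_i(b_i,v_{-i})\big\}.
\]
The revenue is $\rev(M,z)=\sum_ip_i(v)$, and the total ex-post regret is $\rgt(M,z)=\sum_i(U_i(z)-u_i(z))$.
\end{definition}

We have $0\le u_i\le U_i\le1$, and the welfare $\sum_ig_i\cdot v_i$ is at most $k=\min\{n,m\}$. Hence $\rev(M,z)\in[0,k]$ and $\rgt(M,z)\in[0,n]$. As usual, all functions whose expectations we take are assumed measurable.

\subsection{Contextual Auction Design as a Learning Problem}
We write $\rev_\Dd(M)$ and $\rgt_\Dd(M)$ for expectations under $\Dd$, and $\widehat\rev(M)$ and $\widehat\rgt(M)$ for averages over $L$ independent samples.

\begin{definition}[Learner]
A $(\rho,\eps,\delta)$-learner for a class $\Mm$ is a possibly randomized map from $L$ samples to a mechanism $\widehat M$ such that, for every $\Dd$, with probability at least $1-\delta$,
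\[
\rgt_\Dd(\widehat M)\le\rho+\eps,\qquad \rev_\Dd(\widehat M)\ge\rev_\Dd(M)-\eps\quad\text{for all }M\in\Mm\text{ with }\rgt_\Dd(M)\le\rho .
\]
The output need not belong to $\Mm$.
\end{definition}

\subsection{Sample Complexity}
The $\ell_{\infty,1}$-distance between two mechanisms is $\sup_{b,x,y}\big(\sum_{i,j}|g_{ij}-g'_{ij}|+\sum_i|p_i-p'_i|\big)$. Let $\Nn(\Mm,r)$ be the least number of mechanisms whose closed balls of radius $r$ cover $\Mm$. Fix $\rho\ge0$ and $\eps,\delta\in(0,1)$, and put
\[
\Psi(\nu)=\max\big\{k^2,\ \min\{\nu^2,\,4\nu(\rho+\eps)\}\big\}.
\]

\begin{theorem}[Uniform convergence]\label{thm:uc}
Suppose that
\[
L\ge\frac{9\Psi(n)}{2\eps^2}\Big(\ln\frac4\delta+\ln\Nn\big(\Mm,\tfrac\eps{6n}\big)\Big).
\]
Then, with probability at least $1-\delta$, every $M\in\Mm$ satisfies $|\rev_\Dd(M)-\widehat\rev(M)|\le\eps$, and every $M\in\Mm$ with $\min\{\rgt_\Dd(M),\widehat\rgt(M)\}\le\rho$ satisfies $|\rgt_\Dd(M)-\widehat\rgt(M)|\le\eps$.
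\end{theorem}

We always have $\Psi(n)\le n^2$, and the choice $\rho=n$ gives exactly \eqref{eq:old}. The next theorem gains more by allowing the output to lie outside the class.

\begin{theorem}[Learning]\label{thm:upper}
Let $r=\max\{\eps/(6n),\,e^{-24m/\eps}\}$. Let $\nu=\min\{n,e^{11/\eps}\}$ if $m=1$ and $\rho=0$, and let $\nu=n$ otherwise. Every class $\Mm$ has a $(\rho,\eps,\delta)$-learner as soon as
\[
L\ge\frac{9\Psi(\nu)}{2\eps^2}\Big(\ln\frac4\delta+\ln\Nn(\Mm,r)\Big).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following hold for all integers $n,m,d\ge1$, all $\eps,\delta\in(0,c_0]$ and all $\rho\in[0,c_0]$, even if learners need only succeed on contextual laws.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge2$, there is a class of at most $2^d$ mechanisms for which every $(\rho,\eps,\delta)$-learner needs
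\[
L\ge c_0\,\frac{k^2+n(\rho+\eps)}{\eps^2}\Big(d+\ln\frac1\delta\Big).
\]
\item If $m=1$, there is a class of at most $2^d$ mechanisms for which every $(0,\eps,\delta)$-learner needs
\[
L\ge c_0\Big(\frac1{\eps^2}+\frac{\min\{n,e^{c_0/\eps}\}}{\eps}\Big)\Big(d+\ln\frac1\delta\Big).
\]
\item If $\nu_0=\min\{n/m,e^{c_0m/\eps}\}\ge C_0$, there is a class with $\Nn(\Mm,C_0/\nu_0)=1$ that has no $(0,\eps,\delta)$-learner for any finite $L$.
\end{enumerate}
\end{theorem}

\begin{corollary}
In the parameter range of Theorem~\ref{thm:lower}, let $L^*$ be the least $L$ for which every class with $\Nn(\Mm,r)\le2^d$ has a $(\rho,\eps,\delta)$-learner, with $r$ as in Theorem~\ref{thm:upper}. Up to absolute constant factors,
\[
\frac{L^*}{d+\ln(1/\delta)}\ \asymp\
\begin{cases}
\big(k^2+n(\rho+\eps)\big)/\eps^2,& m\ge2,\\[2pt]
1/\eps^2+\min\{n,e^{\Theta(1/\eps)}\}/\eps,& m=1,\ \rho=0 .
\end{cases}
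\]
\end{corollary}

Appendix~\ref{app:upper} proves Theorems~\ref{thm:uc} and~\ref{thm:upper}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Mechanism Architecture}\label{sec:arch}
This section describes the learner of Theorem~\ref{thm:upper}.

\subsection{Overview}
A pricing error of size $r$ can give each of $n$ losing bidders a gain of $r$ from misreporting. This is the reason for the radius $\eps/(6n)$. An entry fee removes such gains, but it also excludes winners whose utility is too small to pay it. We keep such a winner if she values her share more than many other bidders do. Otherwise we resell the share, through an auction that leaves little utility to anyone.

The transformation turns a mechanism $M=(g,p)$ into a mechanism $M'$. Its parameters are an integer $2\le K<n$, a tolerance $\tau\ge0$, and fees $\phi_i=\phi_i(b_{-i},x,y)\ge0$. Let $\pi_{ij}$ be the $K$-th highest bid for item $j$ among the bidders other than $i$, and let $\pi_i=(\pi_{ij})_{j\in[m]}$. Bidder $i$ is \emph{ordinary} at a profile $b$ if $b_i\le\pi_i$ in every coordinate. At most $mK$ bidders are not ordinary.

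\subsection{Fee Layer}
At bids $b$, let $u_i=g_i(b)\cdot b_i-p_i(b)$. Bidder $i$ is \emph{kept} if
\[
u_i\ge\phi_i,\qquad\text{or}\qquad u_i\ge\phi_i-\tau\ \text{ and }\ g_i(b)\cdot b_i>g_i(b)\cdot\pi_i .
\]
A kept bidder receives $g_i(b)$ and pays $p_i(b)+\min\{\phi_i,u_i\}$. Every other bidder is \emph{dropped}, and receives and pays nothing in this layer.

\subsection{Resale Layer}
Item $j$ is offered for resale with probability $\sum_{i\text{ dropped}}g_{ij}(b)$. All $n$ bidders take part, and ties are broken by index. Let $H=\sum_{\ell=1}^{K-1}1/\ell\ge\ln K$. Draw $\ell\in[K-1]$ with probability $1/(\ell H)$. Sell the item to one of its $\ell$ highest bidders, chosen uniformly, at the $(\ell+1)$-th highest bid.

The allocations and payments of $M'$ are the sums of their expected values in the two layers. Each layer is IR, and the total allocation of each item is the same as in $M$. So $M'$ is a mechanism.

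\subsection{Optimization and Training}\label{sec:train}
Take a smallest $r$-cover of $\Mm$, and let $K=\lceil e^{8m/\eps}\rceil$. Form a finite class $\Ff$ by applying to each center the first of these rules that fits.
\begin{enumerate}[label=(\roman*)]
\item If $m=1$, $\rho=0$ and $n>e^{11/\eps}$, transform it with $\tau=2r$ and $\phi_i=U_i((\pi_i,b_{-i}),x,y)$. The fee is the best utility that the center offers to bidder $i$ when her value is $\pi_i$.
\item If $r>\eps/(6n)$, transform it with $\phi_i=\tau=\sqrt r$.
\item Otherwise leave it unchanged.
\end{enumerate}
In case (i) we have $n\ge8K$. In case (ii) we have $n>\eps e^{24m/\eps}/6>K$. So the transformation is defined in both cases.

The learner maximizes $\widehat\rev$ over the members of $\Ff$ with $\widehat\rgt\le\rho+2\eps/3$. If there are none, it returns the mechanism that sells nothing.

\section{Hard Instances}\label{sec:hard}
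Theorem~\ref{thm:lower} rests on three settings. We describe them with correlated values, and Lemma~\ref{lem:table} converts them to contextual laws. Values that are not specified are zero.

\paragraph{Setting A: Parity}
To force $k^2/\eps^2$ samples, one hidden bit should determine the right price for $k$ bidders at once. Giving them equal values would fail, since each bid would reveal the others. We hide the bit in a parity.

Fix $\sigma\in\{\pm1\}^d$ and $\gamma\le1/2$. The context $(c,s)$ is uniform on $[d]\times\{\pm1\}$. Given the context, $X\in\{\pm1\}^k$ has probability $2^{-k}(1+\gamma\sigma_cs\prod_iX_i)$. Bidder $i\le k$ values item $i$ at $1$ if $X_i=1$, and at $1/2$ otherwise.

\paragraph{Setting B: Two items}
Here high revenue requires a discount on item 2. On one rare profile, almost every bidder can claim this discount.

Measure money in units of $1/12$. In the rare profile $v^\circ$, bidder $n$ has values $(6,0)$ and every $i<n$ has values $(0,1)$. For $i<n$, obtain the profile $\mathsf a_i$ from $v^\circ$ by changing $v_i$ to $(3,1)$, and obtain $\mathsf b_i$ by changing $v_i$ to $(2,0)$. Obtain $\mathsf c_i$ from $\mathsf b_i$ by changing $v_n$ to $(12,0)$. The common law $P$ is uniform on these $3(n-1)$ profiles. The rare law $P^\circ$ is the point mass at $v^\circ$.

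For $o\in[\frac1{n-1},1]$, the mechanism $M[o]$ acts as follows and sells nothing at other bid profiles.
\begin{center}
\begin{tabular}{lll}
\toprule
Bids & Item 1 & Item 2\\
\midrule
$v^\circ$ & to $n$ at price $6$ & to a uniformly random $i<n$, for free\\
$\mathsf a_i$ & to $n$ at price $6$ & to $i$ at price $1-o$\\
$\mathsf b_i$ & to $i$ with probability $o$, for a payment of $2o$ & to the first bidder outside $\{i,n\}$ at price $1$\\
$\mathsf c_i$ & to $n$ at price $12$ & to the first bidder outside $\{i,n\}$ at price $1$\\
\bottomrule
\end{tabular}
\end{center}
Put $M^0=M[\frac1{n-1}]$ and $M^1=M[1]$.

\paragraph{Setting C: One item}
Here there are profiles on which it pays to sell only to the lowest bidders, because a sale to anyone else would be exploited by slightly higher types.

Fix an integer $S\ge1$, put $G=(S+1)2^S$, and suppose that $8G\le n$. Fix an integer $1\le J\le G$. Call the value $1/4$ \emph{low}, and call $\frac12+\frac l{4S}$ \emph{level} $l$, for $l=0,\dots,S$. For a vector $\zeta=(\zeta_1,\dots,\zeta_S)$ of nonnegative integers with sum $S$ or $S+1$, put
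\[
h_l=(S+1)2^{S-l+1}+\zeta_l-\zeta_{l+1},\qquad\text{where }\zeta_0=\zeta_{S+1}=0 .
\]
The number $n_0=J+\sum_lh_l\le5G$ does not depend on $\zeta$. A \emph{$\zeta$-profile} is a uniformly random assignment to the first $n_0$ bidders of $J$ low values and $h_l$ values of each level $l$. Define four laws, whose supports are disjoint:
\begin{itemize}
\item $P_1$ is a $\zeta$-profile, with $\zeta$ uniform among the vectors of sum $S$.
\item $P_2$ is a $\zeta$-profile, with $\zeta$ uniform among the vectors of sum $S+1$.
\item $P_3$ draws from $P_1$ and raises a uniformly random level-$S$ value to $1$.
\item $P^\circ$ draws from $P_1$ and raises a uniformly random low value to level $0$.
\end{itemize}
The common law is $P=\alpha P_1+\frac{1-\alpha}2(P_2+P_3)$, where $\alpha=1/(100S)$.

On the supports of $P_2$ and $P_3$, the mechanism $M^0$ sells to the first highest bidder at her bid. It sells nothing elsewhere. The mechanism $M^1$ does the same, except that on the support of $P_1$ it sells to a uniformly random low bidder at price $1/4$.

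\section{Conclusion}\label{sec:conclusion}
For two or more items, we have determined up to constants the worst-case number of samples needed to learn a low-regret auction from a class of given covering number. We have also shown that the covering radius can be independent of the number of bidders, and that for one item and $\rho=0$ the leading factor can be too.

The constants in the exponents are not matched, and we have not determined the optimal factor for one item with $\rho>0$. Our learner searches a cover and is not computationally efficient. Finally, the lower bounds are worst-case statements about the expected-regret formulation. They use finitely supported laws, under which zero expected regret is weaker than truthfulness at every profile, and particular architectures or distributions may need fewer samples.

\appendix

\section{Proof of Theorems~\ref{thm:uc} and~\ref{thm:upper}}\label{app:upper}
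The proof combines a concentration bound for finite classes with a pointwise analysis of the transformation.

\subsection{Basic Definitions}
Write $a_+=\max\{a,0\}$. Let $M$ and $M^*$ be at distance at most $r$, and mark the utilities under $M^*$ with a star. Since values lie in $[0,1]$, at every $z$ we have
\begin{equation}\label{eq:lip}
|U_i-U_i^*|\le r\ \text{ for each }i,\qquad\sum_i|u_i-u_i^*|\le r,\qquad|\rev(M,z)-\rev(M^*,z)|\le r .
\end{equation}
In particular, the two regrets differ by at most $(n+1)r\le2nr$.

\subsection{Important Lemmas}
\begin{lemma}\label{lem:finite}
Let $\Ff$ be a finite class with $\rgt(M,z)\le\nu$ for all $M\in\Ff$ and all $z$. Let $L\ge\frac{9\Psi(\nu)}{2\eps^2}\ln\frac{4|\Ff|}\delta$. With probability at least $1-\delta$, every $M\in\Ff$ satisfies $|\rev_\Dd(M)-\widehat\rev(M)|\le\eps/3$, and also satisfies $|\rgt_\Dd(M)-\widehat\rgt(M)|\le\eps/3$ if one of these two regrets is at most $\rho+2\eps/3$.
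\end{lemma}
\begin{proof}
Put $\Lambda=\ln(4|\Ff|/\delta)$. By a union bound, it suffices to show that for a fixed $M$ each claim fails with probability at most $2e^{-\Lambda}$. Hoeffding's inequality gives this for revenue. It also gives it for regret if $\nu\le4(\rho+\eps)$.

Otherwise $L\ge18\nu(\rho+\eps)\Lambda/\eps^2$. Let $\mu=\rgt_\Dd(M)$, $\hat\mu=\widehat\rgt(M)$ and $\Delta=|\mu-\hat\mu|$. By the relative-entropy form of the inequality \citep[Theorem 1]{hoeffding}, with probability at least $1-2e^{-\Lambda}$ we have $\mathrm{kl}(\hat\mu/\nu,\mu/\nu)\le\Lambda/L$, where $\mathrm{kl}$ is the binary relative entropy. The second derivative of $\mathrm{kl}(a,b)$ in $a$ is at least $1/a$, so $\mathrm{kl}(a,b)\ge(a-b)^2/(2\max\{a,b\})$. If $\min\{\mu,\hat\mu\}\le\rho+2\eps/3$, it follows that
\[
\frac{\Delta^2}{\rho+2\eps/3+\Delta}\le\frac{2\nu\Lambda}L\le\frac{(\eps/3)^2}{\rho+\eps}.
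\]
The left side increases with $\Delta$ and equals the right side at $\Delta=\eps/3$.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $M'$ be the transformation of $M$ from Section~\ref{sec:arch}, and let $u_i,U_i$ be the utilities under $M$ at an instance $z$. Then
\begin{equation}\label{eq:repair}
\rgt(M',z)\le\sum_i\big[(U_i-\phi_i)_+-(u_i-\phi_i)_+\big]+mK\tau+\frac{2m}{\ln K}.
\end{equation}
If every bidder with $u_i<\phi_i-\tau$ is ordinary at $z$, then $\rev(M',z)\ge\rev(M,z)$.
\end{lemma}
\begin{proof}
Utilities add over the two layers, so we bound the gain from misreporting in each.

In the fee layer, truthful bidding gives bidder $i$ utility $(u_i-\phi_i)_+$. Consider a report $b_i$, for which $M$ gives her the outcome $(g_i,p_i)$. The report changes neither $\phi_i$ nor $\pi_i$. If she is dropped, her utility is $0$. If she pays the full fee, it is at most $U_i-\phi_i$. In the remaining case she pays $g_i\cdot b_i$, which is at least $p_i+\phi_i-\tau$ and exceeds $g_i\cdot\pi_i$. Her utility is then at most $U_i-\phi_i+\tau$, and it is negative if $v_i\le\pi_i$. At most $mK$ bidders are not ordinary, so this layer contributes at most the first two terms of \eqref{eq:repair}.

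In the resale layer, truthful bidding gives nonnegative utility. Fix an item and sort its true values as $w_1\ge\dots\ge w_n$. Given $\ell$, a bidder who alone misreports wins with probability at most $1/\ell$. She then pays the $\ell$-th highest of the other values, which is at least $w_{\ell+1}$. Whatever she reports, the item is offered with probability at most $1$. So the bidders' best utilities from this item sum to at most
\[
\frac1H\sum_{\ell<K}\frac1{\ell^2}\sum_{i\le\ell}(w_i-w_{\ell+1})
=\frac1H\sum_{h<K}h\,(w_h-w_{h+1})\sum_{\ell=h}^{K-1}\frac1{\ell^2}\le\frac2H ,
\]
where we used $\sum_{\ell\ge h}\ell^{-2}\le2/h$. Summing over the items proves \eqref{eq:repair}.

For revenue, a kept bidder pays at least $p_i$. Under the hypothesis, every dropped bidder satisfies $p_i\le g_i\cdot v_i\le g_i\cdot\pi_i$. The resale price of item $j$ is at least its $K$-th highest value, which is at least $\pi_{ij}$. So resale recovers all the dropped payments.
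\end{proof}

\begin{lemma}\label{lem:proxy}
The class $\Ff$ of Section~\ref{sec:train} satisfies $\rgt(M',z)\le\nu$ for all $M'\in\Ff$ and all $z$. For every $M^*\in\Mm$ with $\rgt_\Dd(M^*)\le\rho$, some $M'\in\Ff$ has $\rgt_\Dd(M')\le\rho+\eps/3$ and $\rev_\Dd(M')\ge\rev_\Dd(M^*)-\eps/3$.
\end{lemma}
\begin{proof}
Let $M$ be a center within distance $r$ of $M^*$, and let $M'$ be its image in $\Ff$. Note that $r\le\eps/3$ and $2m/\ln K\le\eps/4$. In cases (ii) and (iii) we have $\nu=n$, so the first claim holds automatically. In case (iii) the second claim follows from \eqref{eq:lip}.

\emph{Case (ii).} Here $r=e^{-24m/\eps}$ and $\phi_i=\tau=\sqrt r$. No bidder has $u_i<\phi_i-\tau=0$, so $\rev(M',z)\ge\rev(M^*,z)-r$. By \eqref{eq:lip}, the $i$-th summand in \eqref{eq:repair} is at most
\[
\big[(U_i^*+r-\sqrt r)_+-(u_i^*-\sqrt r)_+\big]+|u_i-u_i^*| .
\]
The bracket is always at most $U_i^*-u_i^*+r$. It is at most $U_i^*-u_i^*$ when $u_i^*\le\sqrt r-r$. Since $\sum_iu_i^*\le m$ and $\sqrt r-r\ge\sqrt r/2$, this last condition fails for at most $2m/\sqrt r$ bidders. Therefore
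\[
\rgt(M',z)-\rgt(M^*,z)\le r+2m\sqrt r+mK\sqrt r+\frac\eps4\le2me^{-4m/\eps}+\frac\eps4\le\frac\eps3 .
\]

\emph{Case (i).} Here $n\ge8K$ and $r\le\eps/(48K)$. For fixed $v_{-i}$ and contexts, $U_i$ is nondecreasing in $v_i$. Hence $U_i\le\phi_i$ for ordinary bidders. As there is only one item, the other bidders have $v_i>\pi_i$, and hence $U_i\ge\phi_i$.

The summands of ordinary bidders in \eqref{eq:repair} thus vanish. Each of the at most $K$ other summands is at most $U_i-u_i\le1$. This gives $\rgt(M',z)\le K+2rK+\eps/4\le\nu$ for every center and every $z$.

Since $\rho=0$, almost every $z$ has $\rgt(M^*,z)=0$. At such $z$, \eqref{eq:lip} gives $U_i-u_i\le2r$ for all $i$. So $\rgt(M',z)\le4rK+\eps/4\le\eps/3$. Moreover, a bidder who is not ordinary has $u_i\ge U_i-2r\ge\phi_i-\tau$. Lemma~\ref{lem:repair} then gives $\rev(M',z)\ge\rev(M^*,z)-r$.
\end{proof}

\subsection{Proof of the Theorems}
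\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Apply Lemma~\ref{lem:finite}, with $\nu=n$, to a smallest $\eps/(6n)$-cover. By \eqref{eq:lip}, the revenue and regret of each $M\in\Mm$ are pointwise within $\eps/3$ of those of its center. If the expected or empirical regret of $M$ is at most $\rho$, that of the center is at most $\rho+\eps/3$. Both claims now follow from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $|\Ff|\le\Nn(\Mm,r)$, and Lemma~\ref{lem:proxy} allows us to apply Lemma~\ref{lem:finite} to $\Ff$. On its event, the output $\widehat M$ has expected regret at most $\rho+\eps$. Let $M^*\in\Mm$ have $\rgt_\Dd(M^*)\le\rho$, and take $M'$ from Lemma~\ref{lem:proxy}. Then $\widehat\rgt(M')\le\rho+2\eps/3$, so $\widehat\rev(\widehat M)\ge\widehat\rev(M')$. Hence
\[
\rev_\Dd(\widehat M)\ge\rev_\Dd(M')-2\eps/3\ge\rev_\Dd(M^*)-\eps.\qedhere
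\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For parts (a) and (b), we show that a successful output reveals most of a hidden bit string about which each sample says little. Part (c) follows from an inequality between revenue and regret in Setting C.

\subsection{Basic Definitions}
We use two facts that hold for every mechanism. First,
\begin{equation}\label{eq:welfare}
\rev(M,z)-\rgt(M,z)=\sum_i\big(g_i(v)\cdot v_i-U_i(z)\big),
\end{equation}
and this identity also holds bidder by bidder. Second, if $v'$ differs from $v$ only in the values of bidder $i$, then she can report $v_i$ at $v'$, so
\begin{equation}\label{eq:mimic}
U_i(v')\ge u_i(v)+g_i(v)\cdot(v_i'-v_i)\ge g_i(v)\cdot(v_i'-v_i).
\end{equation}

Put $\eta=3\eps$ and $\rho_0=(\rho-\eps)_+$. The affinity of two discrete laws is $\mathrm{aff}(\Dd,\Dd')=\sum_z\sqrt{\Dd(z)\Dd'(z)}$.

\begin{definition}[Hard family]
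For $\sigma\in\{\pm1\}^d$, let $\Dd_\sigma$ be a finitely supported law of a value profile and a public context. Let $M_\sigma$ be a mechanism with $\rgt_{\Dd_\sigma}(M_\sigma)=\rho_0$. A mechanism $M$ is \emph{good for $\sigma$} if
\[
\rgt_{\Dd_\sigma}(M)\le\rho_0+\eta\quad\text{and}\quad\rev_{\Dd_\sigma}(M)\ge\rev_{\Dd_\sigma}(M_\sigma)-\eta .
\]
The family is \emph{$\beta$-hard}, where $0<\beta\le1/2$, if two conditions hold:
\begin{itemize}
\item $\mathrm{aff}(\Dd_\sigma,\Dd_{\sigma'})\ge1-\beta h/d$ whenever $\sigma$ and $\sigma'$ differ in $h$ coordinates.
\item Some map from mechanisms to $\{\pm1\}^d$ sends, for each $\sigma$, every mechanism that is good for $\sigma$ to within Hamming distance $d/8$ of $\sigma$.
\end{itemize}
\end{definition}

\subsection{Important Lemmas}
The first lemma simulates correlated values by adding a label to the context. Let $\Dd$ be a finitely supported law of a profile $v$ and a public context $\chi$. Draw a table of $W$ independent rows $(v^t,\chi^t)\sim\Dd$. Given the table, let $\Dd'$ pick a uniform label $t\in[W]$ and set
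\[
v=v^t,\qquad x_i=i,\qquad y_j=(j,\chi^t,t),
\]
with triples encoded as integers. Then $v_{ij}$ is a function of $(x_i,y_j)$, so $\Dd'$ is contextual. For a mechanism $M$, let $M_t$ be its restriction to label $t$, and let $\overline M=\frac1W\sum_tM_t$.

\begin{lemma}\label{lem:table}
Let $M$ be the output of any algorithm on $L$ samples from $\Dd'$. As $W\to\infty$ with $L$ fixed, we have $\rev_\Dd(\overline M)\ge\rev_{\Dd'}(M)-o(1)$ and $\rgt_\Dd(\overline M)\le\rgt_{\Dd'}(M)+o(1)$ with probability $1-o(1)$. Averaged over the table, the sample is within total variation distance $L^2/W$ of $L$ independent draws from $\Dd$ with independent uniform labels.
\end{lemma}
\begin{proof}
Condition on the sample and on the algorithm's randomness. All but at most $L$ rows remain independent with law $\Dd$. Both $\rev_{\Dd'}(M)$ and $\rgt_{\Dd'}(M)$ are averages of bounded terms, one for each row. By Chebyshev's inequality, with probability $1-o(1)$ they are within $o(1)$ of $\frac1W\sum_t\rev_\Dd(M_t)$ and $\frac1W\sum_t\rgt_\Dd(M_t)$. Revenue is linear and regret is convex in the mechanism, which gives the first claim. The two sample laws agree conditionally on all labels being distinct, which gives the second.
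\end{proof}

\begin{lemma}\label{lem:test}
Let $\delta\le1/32$. Given a $\beta$-hard family, regard the $M_\sigma$ as mechanisms that ignore labels. Every $(\rho,\eps,\delta)$-learner for $\{M_\sigma\}$ on contextual laws needs $L=\Omega\big((d+\ln\frac1\delta)/\beta\big)$.
\end{lemma}
\begin{proof}
Build the table from $\Dd_\sigma$. The revenue and regret of $M_\sigma$ under $\Dd'$ converge in probability to those under $\Dd_\sigma$. Since $\rho_0<\rho$ or $\rho_0=0$, we have $\rgt_{\Dd'}(M_\sigma)\le\rho$ with probability $1-o(1)$. By Lemma~\ref{lem:table}, the averaged output is good for $\sigma$ with probability at least $1-\delta-o(1)$. For large $W$, attaching random labels therefore gives an estimator that uses $L$ samples from $\Dd_\sigma$ and errs on at most $d/8$ coordinates with probability at least $1-2\delta$, for every $\sigma$.

The two error probabilities of any test between $\Dd_\sigma^{\otimes L}$ and $\Dd_{\sigma'}^{\otimes L}$ sum to at least $\frac12\mathrm{aff}(\Dd_\sigma,\Dd_{\sigma'})^{2L}$ \citep[Chapter 2]{tsybakov}. Apply this to strings that differ in one coordinate. For uniform $\sigma$, the expected fraction of wrong coordinates is then at least $\frac14(1-2L\beta/d)$. It is also at most $\frac18+2\delta\le\frac3{16}$, so $L\ge d/(8\beta)$.

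The estimator also distinguishes $\sigma$ from $-\sigma$. Hence $4\delta\ge\frac12(1-\beta)^{2L}\ge\frac12e^{-4\beta L}$, and so $L\ge\ln(1/(8\delta))/(4\beta)$.
\end{proof}

\begin{lemma}\label{lem:parity}
For $\rho,\eps\le1/400$, Setting A with $\gamma=64\eta/k$ gives a $\gamma^2$-hard family.
\end{lemma}
\begin{proof}
Conditionally on a context with $\sigma_c\ne\sigma'_c$, the affinity is $\sqrt{1-\gamma^2}\ge1-\gamma^2$. This gives the first condition.

For each $i\le k$, the triple $(c,s,X_{-i})$ is uniform. Given this triple, $X_i$ has mean $\theta_i=\gamma\sigma_cs\prod_{j\ne i}X_j$. Fix a mechanism $M$, and let $a_i=a_i(c,s,X_{-i})$ be the probability that $i$ receives item $i$ when her value is $1/2$. By \eqref{eq:mimic}, $U_i\ge a_i/2$ when her value is $1$. So the conditional mean of her term in \eqref{eq:welfare} is at most
\begin{equation}\label{eq:parity}
\frac{1-\theta_i}2\cdot\frac{a_i}2+\frac{1+\theta_i}2\Big(1-\frac{a_i}2\Big)=\frac12+\frac{\theta_i(1-a_i)}2 .
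\end{equation}
The terms of bidders $i>k$ are at most zero.

The mechanism $M_\sigma$ computes $\theta_i$ from the other bids, reading $X_j=1$ exactly when $b_{jj}=1$. If $\theta_i>0$, it offers item $i$ to bidder $i$ at price $1$. If $\theta_i<0$, it sells her the item at price $1/2$ when $1/2\le b_{ii}<1$, and at price $1/2+\xi$ when $b_{ii}=1$. Its expected regret is $k\xi(1-\gamma)/4$, and we choose $\xi\in[0,1/2]$ to make this equal to $\rho_0$. It attains \eqref{eq:parity} with $a_i=\mathbf 1[\theta_i<0]$.

For $b\in\{\pm1\}$, define
\[
e_c(b)=\frac1k\sum_{i\le k}\EE_{s,X_{-i}}\Big|a_i-\mathbf 1\big[bs\textstyle\prod_{j\ne i}X_j<0\big]\Big| .
\]
These numbers depend only on $M$, and $e_c(1)+e_c(-1)=1$. Decode coordinate $c$ as a minimizer of $e_c$. If $M$ is good for $\sigma$, comparing $\rev-\rgt$ for $M$ and $M_\sigma$ gives $\frac{\gamma k}{2d}\sum_ce_c(\sigma_c)\le2\eta$. Each wrong coordinate has $e_c(\sigma_c)\ge1/2$. So the fraction of wrong coordinates is at most $8\eta/(\gamma k)=1/8$.
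\end{proof}

The next lemma applies whenever extra revenue on common profiles forces large regret on rare ones.

\begin{lemma}\label{lem:trap}
Put $Q=2\rho_0+50\eta$, and suppose that $4Q\le\kappa\le1\le R$. Let $P,P^\circ$ be laws of value profiles with disjoint finite supports, and let $M^0,M^1$ be mechanisms without contexts. Assume the following.
\begin{enumerate}[label=(T\arabic*)]
\item $\rgt_P(M^0)=\rgt_P(M^1)=\rgt_{P^\circ}(M^0)=0$ and $\rev_P(M^1)=\rev_P(M^0)+\kappa$.
\item For every mechanism $M$ there is a number $\omega=\omega(M)\in[-\frac1{50},1]$ with
\[
\rev_P(M)\le\rev_P(M^0)+\kappa\omega+2\rgt_P(M)+\eta,\qquad e(M):=\rgt_{P^\circ}(M)-R\omega\ge0 .
\]
\item Either $m=1$, $\rho=0$ and $R\ge50$; or $\rgt_{P^\circ}(M^1)=R$, $\rev_{P^\circ}(M^1)=\rev_{P^\circ}(M^0)$, and $\rev_{P^\circ}(M)\le\rev_{P^\circ}(M^0)+e(M)$ for every $M$.
\end{enumerate}
Then there is a $\beta$-hard family with $1/\beta=\Omega(R(\rho+\eps)/\eps^2)$.
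\end{lemma}
\begin{proof}
Put $q=Q/R\le1/4$ and $\gamma=50\eta/Q\le1$. The context is $(c,s)\in[d]\times\{\pm1\}$, with $c$ uniform. With probability $1-q$, the law $\Dd_\sigma$ draws $s$ uniformly and $v\sim P$. With probability $q$, it draws $s$ with probabilities $(1-\gamma\sigma_cs)/2$ and $v\sim P^\circ$. The affinity condition holds with $\beta=q\gamma^2=(50\eta)^2/(RQ)$. This has the claimed size because $Q\ge\rho+\eps$.

The mechanism $M_\sigma$ runs $M^1$ if $s=\sigma_c$, and $M^0$ otherwise. Its expected regret is $Q(1-\gamma)/2=\rho_0$. In the first alternative of (T3) this holds because $\gamma=1$, so that $M^1$ never meets a rare profile.

Let $M$ have restrictions $M_{c,s}$ to the contexts. Put $\omega_{c,s}=\omega(M_{c,s})$, and let $\bar\omega$ be the average of these $2d$ numbers. Define
\[
\Gamma=\frac1d\sum_c\sigma_c(\omega_{c,1}-\omega_{c,-1}),\qquad
E=\frac1{2d}\sum_{c,s}\big[(1-q)\rgt_P(M_{c,s})+q(1-\gamma\sigma_cs)\,e(M_{c,s})\big]\ge0 .
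\]
Then
\begin{align}
\rgt_{\Dd_\sigma}(M)-\rho_0&=E+Q(\bar\omega-\tfrac12)+25\eta(1-\Gamma),\label{eq:t1}\\
\rev_{\Dd_\sigma}(M)-\rev_{\Dd_\sigma}(M_\sigma)&\le(1-q)\kappa(\bar\omega-\tfrac12)+2E+2\eta.\label{eq:t2}
\end{align}
Equation \eqref{eq:t1} follows from the definition of $e$. Inequality \eqref{eq:t2} follows from (T1)--(T3); in the first alternative of (T3), rare profiles contribute revenue at most $q\le\eta$.

Suppose that $M$ is good for $\sigma$. Since $(1-q)\kappa\ge2Q$, inequality \eqref{eq:t2} gives $Q(\bar\omega-\frac12)\ge-E-\frac32\eta$. Then \eqref{eq:t1} gives $\Gamma\ge0.9$. Decode coordinate $c$ as the sign of $\omega_{c,1}-\omega_{c,-1}$, breaking ties arbitrarily. If a fraction $f$ of the coordinates is wrong, then $\Gamma\le1.02(1-f)$. Hence $f\le1/8$.
\end{proof}

\begin{lemma}\label{lem:two}
For $m\ge2$ and $n\ge52$, Setting B satisfies (T1)--(T3) with $\kappa=\frac{n-2}{36(n-1)}$ and $R=\frac{n-2}{12}$.
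\end{lemma}
\begin{proof}
We work in units of $1/12$. The only unilateral moves between listed profiles are those of a bidder $i<n$ among $v^\circ,\mathsf a_i,\mathsf b_i$, and those of bidder $n$ between $\mathsf b_i$ and $\mathsf c_i$. Under $M[o]$, bidder $n$ gains nothing from her moves. The utilities of bidder $i$ from her three reports, in the order above, are
\[
\big(\tfrac1{n-1},\,o,\,-2o\big)\text{ for type }(0,1),\quad
\big(\tfrac1{n-1},\,o,\,o\big)\text{ for type }(3,1),\quad
(0,\,o-1,\,0)\text{ for type }(2,0).
\]
So $M[o]$ has no regret under $P$. At $v^\circ$ it has regret $(n-1)o-1$ and revenue $6$. Its revenues at $\mathsf a_i,\mathsf b_i,\mathsf c_i$ sum to $21+o$. This proves (T1) and the two equalities in the second alternative of (T3).

Now take any $M$ and any $i<n$. Let $a$ and $a'$ be the probabilities that $i$ and $n$, respectively, receive item 1 at $\mathsf b_i$. At $\mathsf a_i$, let $w$ be the probability that $i$ receives item 1, and let $u$ be her utility. Revenue is welfare minus utilities, and $U_n(\mathsf c_i)\ge6a'$ by \eqref{eq:mimic}. Therefore
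\[
\rev(M,\mathsf a_i)\le7-3w-u,\quad\rev(M,\mathsf b_i)\le1+2a+6a',\quad\rev(M,\mathsf c_i)\le13-6a'+\rgt(M,\mathsf c_i).
\]
The sum of these bounds is $21+(2a-u-3w)+\rgt(M,\mathsf c_i)$. By \eqref{eq:mimic} again, $a\le u+\rgt(M,\mathsf a_i)$ and $U_i(v^\circ)\ge u-3w$. Together with $a\le1$, these give
\[
2a-u-3w\le\min\{1,U_i(v^\circ)\}+2\rgt(M,\mathsf a_i).
\]
Put $o=\frac1{n-1}\sum_{i<n}\min\{1,U_i(v^\circ)\}$ and $\omega=\frac{(n-1)o-1}{n-2}\in[-\frac1{50},1]$. Averaging over $i$ gives $\rev_P(M)\le7+o/3+2\rgt_P(M)$. This implies the first inequality of (T2).

Finally, let $\bar u=\sum_{i<n}u_i(v^\circ)$. These bidders value only item 2, so $\bar u\le1$. We have
\[
\rgt(M,v^\circ)\ge(n-1)o-\bar u=(n-2)\omega+1-\bar u .
\]
Thus $e(M)\ge1-\bar u\ge0$, and $\rev(M,v^\circ)\le7-\bar u\le6+e(M)$.
\end{proof}

\begin{lemma}\label{lem:one}
In Setting C, put $V=\frac78(1-\alpha)$ and $\kappa=\alpha/4$. Then (T1) holds and $\rev_P(M^0)=V$. On the supports of $P$ and $P^\circ$, every profitable deviation from $M^1$ is an underbid to $1/4$. For any mechanism $M$, let $o$ be the probability under $P_1$ that a low bidder receives the item. Then
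\begin{equation}\label{eq:one}
\rev_P(M)\le V+\kappa o+\rgt_P(M),\qquad\rgt_{P^\circ}(M)\ge\frac G{4J}\,o-1 .
\end{equation}
\end{lemma}
\begin{proof}
The revenues of $M^0$ and $M^1$ follow from their definitions. Winners pay their bids, so a profitable deviation must be a winning underbid, to $3/4$ or to $1/4$. An underbid to $3/4$ is possible only for the bidder of value $1$ under $P_3$. It leads to the support of $P_1$, where she loses. An underbid to $1/4$ never wins in $M^0$. In $M^1$ it wins only if it brings the number of low bids to $J$, which cannot happen from the support of $P$. This proves the claims about $M^0$ and $M^1$.

For \eqref{eq:one}, note that $(S+1)2^{S-l}\le h_l\le3(S+1)2^{S-l}$. Hence $h_{l+1}/h_l\ge1/6$, $h_S\le6S$ and $h_0\ge G$. Take $v$ in the support of $P_1$, and a bidder $i$ at level $l$.

If $l<S$, raise her by one level to obtain $v'$. This adds $1$ to $\zeta_{l+1}$. Counting vectors $\zeta$ and assignments gives
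\[
\frac{P_2(v')}{P_1(v)}=\frac{\binom{2S-1}{S-1}}{\binom{2S}{S-1}}\cdot\frac{h_{l+1}+1}{h_l}\ge\frac1{12},
\]
and \eqref{eq:mimic} gives $U_i(v')\ge g_i(v)/(4S)$. If $l=S$, raise her value to $1$ to obtain $v'$. Then $P_3(v')/P_1(v)=1/h_S\ge1/(6S)$ and $U_i(v')\ge g_i(v)/4$. In both cases
\[
P(v')\,U_i(v')\ge\frac{1-\alpha}{96S}\,P_1(v)\,g_i(v)\ge\alpha P_1(v)\,g_i(v).
\]
The map $(v,i)\mapsto(v',i)$ is injective. So $\EE_P\sum_iU_i$ is at least the welfare that bidders at levels $0,\dots,S$ contribute through the component $\alpha P_1$. All remaining welfare under $P$ is at most $\alpha o/4+\frac{1-\alpha}2(\frac34+1)=\kappa o+V$. The first inequality now follows from \eqref{eq:welfare}.

For the second, take $v$ in the support of $P_1$ and raise a low bidder $i$ to level $0$, obtaining $v'$. Then $P^\circ(v')=P_1(v)(h_0+1)/J$ and $U_i(v')\ge g_i(v)/4$. This map is also injective, so $\EE_{P^\circ}\sum_iU_i\ge Go/(4J)$. The truthful utilities sum to at most $1$.
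\end{proof}

\subsection{Proof of the Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $c_0$ is a sufficiently small absolute constant. Lemmas~\ref{lem:test} and~\ref{lem:parity} give
\begin{equation}\label{eq:k2}
L=\Omega\Big(\frac{k^2}{\eps^2}\Big(d+\ln\frac1\delta\Big)\Big)
\end{equation}
for all $n$ and $m$. In (a) and (b) it remains to obtain the other term, since we may use whichever class gives the larger bound.

\emph{Part (a).} If $n<52$, then $n(\rho+\eps)\le1$ and \eqref{eq:k2} suffices. Otherwise Lemma~\ref{lem:two} gives $\kappa\ge1/72\ge4Q$ and $R\ge n/24$. Lemmas~\ref{lem:trap} and~\ref{lem:test} complete this part.

\emph{Choice of $S$.} Let $c_1=1/240000$. Suppose that $n'$ bidders are available, and that $\eps'>0$ satisfies $\nu':=\min\{n',2^{c_1/\eps'}\}\ge6400$. Let $S$ be the largest integer with $S\le c_1/\eps'$ and $(S+1)2^{S+3}\le n'$. Then $S\ge1$. By maximality, either $S+1>c_1/\eps'$ or $(S+2)2^{S+4}>n'$. In both cases Setting C has
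\begin{equation}\label{eq:S}
G\ge\nu'/32\ge200,\qquad\kappa=\frac1{400S}\ge600\eps' .
\end{equation}

\emph{Part (b).} Take $n'=n$ and $\eps'=\eps$. If $\nu'\le1/\eps$, then \eqref{eq:k2} suffices. Otherwise $\nu'>1/\eps\ge6400$, and we use Setting C with $J=1$. Put $R=G/4\ge50$ and $\omega=o-1/R$. Since $\kappa/R\le128\eps/400\le\eta$, the inequalities \eqref{eq:one} imply (T2). The first alternative of (T3) holds, and $4Q=600\eps\le\kappa$. Lemmas~\ref{lem:trap} and~\ref{lem:test} give $L=\Omega\big(\frac{\nu'}\eps(d+\ln\frac1\delta)\big)$.

\emph{Part (c).} Let $C_0=32000$, $n'=\lfloor n/m\rfloor$ and $\eps'=\eps/m$. Then $\nu'\ge\nu_0/2\ge6400$. Use Setting C with $J=\lfloor G/200\rfloor$, so that $G/(4J)\ge50$ and $J\ge G/400\ge\nu_0/25600$.

Form $m$ groups of $n'$ bidders, where group $j$ values only item $j$. Any remaining bidders have value zero. Under $\Dd$, the groups draw their values independently from $\widetilde P=(1-\eps')P+\eps'P^\circ$. Let $M^\dagger$ run $M^1$ for each item on the bids of its group. Its expected revenue is $V^\dagger=m(1-\eps')(V+\kappa)$.

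By \eqref{eq:one} and \eqref{eq:S}, every single-item mechanism satisfies
\[
\rev_{\widetilde P}-\rgt_{\widetilde P}\le(1-\eps')(V+\kappa o)+\eps'(2-50o)\le(1-\eps')(V+\kappa)-48\eps' ,
\]
where the second step uses $(1-\eps')\kappa\ge50\eps'$ and $o\le1$. Now let $M$ be any $m$-item mechanism without contexts. Fix the values outside group $j$, and allow this group to bid only on item $j$. This yields a single-item mechanism with the same payments from the group and no larger regret. Averaging over the fixed values and summing over the groups gives
\begin{equation}\label{eq:gap}
\rev_\Dd(M)-\rgt_\Dd(M)\le V^\dagger-48\eps .
\end{equation}

The class $\Mm$ has one mechanism for each sequence $(v^t)_{t\in\NN}$ in the support of $\Dd$. At label $t$ it runs $M^\dagger$, with one exception. If $b_{-i}=v^t_{-i}$, and bidder $i$ bids $1/4$ for her item although her value for it in $v^t$ is higher, then she receives and pays nothing. At any bid profile the exception affects at most one bidder. It removes an allocation of at most $1/J$ and a payment of at most $1/(4J)$. So $\Mm$ lies in the ball of radius $5/(4J)\le C_0/\nu_0$ around $M^\dagger$.

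Draw a table from $\Dd$ as in Lemma~\ref{lem:table}. By Lemma~\ref{lem:one}, a member of $\Mm$ whose sequence begins with this table has zero regret under $\Dd'$. Its revenue tends to $V^\dagger$ in probability as $W\to\infty$. Suppose that a $(0,\eps,\delta)$-learner exists for some finite $L$. By Lemma~\ref{lem:table}, with probability at least $1-\delta-o(1)$ its averaged output satisfies
\[
\rev_\Dd(\overline M)-\rgt_\Dd(\overline M)\ge V^\dagger-2\eps-o(1).
\]
This contradicts \eqref{eq:gap}.
\end{proof}

\end{document}
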